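\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\mR}{{\cal R}}
\newcommand{\mG}{{\cal G}}
\newcommand{\mT}{{\cal T}}
\newcommand{\mL}{{\cal L}}
\newcommand{\mB}{{\cal B}}
\newcommand{\mC}{{\cal C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Instance-Optimal Posterior Contraction\\ for Bayesian Clustering via $t$-Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Cheng proposed to cluster normal means by placing $t$ priors on their successive differences along a random ordering. They proved posterior contraction when there is one cluster. We show that, with known variance and a suitable scale, the whole posterior contracts at the oracle rate at \emph{every} mean vector of subpolynomial range. No clustering, separation or sparsity is assumed. The expected squared error of a posterior draw is at most $(2+o(1))R+n^{o(1)}$, where $R$ is the risk of the oracle who knows the empirical distribution of the means. The factor 2 is attained, and up to this factor and the remainder no exchangeable prior does better at any vector. The usual Dirichlet process prior does not have this property: its error is at least of order $\sqrt{n/\log n}$ at a vector with $R=0$. We also prove the conjecture of Song and Cheng on separated clusters with unknown variance, with the sharp separation $\sigma\sqrt{8\log n}$ when no cluster is very small.
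\end{abstract}

\section{Introduction}
Many data sets involve a large number of subject-level parameters which come in no natural order and may form groups. A Bayesian analysis gives them an exchangeable prior, and answers questions about groups, ranks and uncertainty from posterior draws. It therefore matters how accurate the draws are, and not only how accurate their mean is.

We study this question in the Gaussian mean problem
\[
y_i=\theta_i^*+\varepsilon_i,\qquad \varepsilon_i\ \mbox{iid}\ N(0,\sigma^{*2}),\qquad i=1,\dots,n,
\]
where $\theta^*$ is deterministic. A prior $\pi$ is judged by its posterior risk
\[
\mR_\pi(\theta^*)=E_{\theta^*}\int\|\theta-\theta^*\|^2\,\pi(d\theta|y).
\]
Song and Cheng \cite{SC} introduced a continuous prior for this problem, under which the entries of $\theta$, read in a uniformly random order, form a random walk with Student-$t$ steps. They proved contraction at the rate $\sqrt{\log n}$ when all $\theta_i^*$ are equal, and conjectured consistency when the clusters are separated by a multiple of $\sqrt{\log n}$. In their simulations, the Dirichlet process gave the better point estimate, while a sampler motivated by the new prior had the smaller posterior risk. This raises a broader question. How small can the posterior risk be at a given $\theta^*$, and can one prior achieve this value at all $\theta^*$?

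The natural benchmark comes from compound decision theory \cite{Robbins}. Let $R(\theta^*)$ be the risk of the coordinatewise Bayes rule whose prior is the empirical distribution of $\theta^*$. It is nearly the smallest risk of any permutation equivariant estimator \cite{LH}. Point estimators which approach $R(\theta^*)$ are known, through empirical Bayes \cite{BG,JZ} and through posterior means \cite{Datta,IK}. The closest result is that of Ignatiadis and Kankanala \cite{IK}, who show that for bounded means the Dirichlet process posterior mean attains the oracle root risk up to a polylogarithmic term. As we explain in Section \ref{secmain}, such results determine the posterior risk only up to an error of order $\sqrt n$. They are uninformative about it for well separated clusters and for very sparse vectors. Results on the whole posterior of $\theta$, such as \cite{CV,Song}, give minimax rates over particular classes, and results on mixtures \cite{RM,OL,Asc} assume a finite true mixture. To our knowledge, no posterior has been shown to contract at the rate $R(\theta^*)+n^{o(1)}$ at every bounded $\theta^*$.

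We prove that the $t$-fusion posterior does so, with leading constant 2. The theorem covers all exchangeable priors which charge a nearly constant and sufficiently high price for each cluster. We then show that the $\sqrt n$ barrier is real for the Dirichlet process with fixed concentration, and we prove the conjecture of \cite{SC}.

Section \ref{secclus} presents the prior and the main theorem. Section \ref{seccomp} treats the Dirichlet process and separated clusters, and Section \ref{secend} discusses the limits of the results. All proofs are in the appendix.

Throughout, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and supremum norms, and $\phi$ is the standard normal density. For a finite positive measure $G$, we write $k(G)$ for its number of atoms and $f_G(y)=\int\phi(y-t)G(dt)$. The mean and variance of the distribution $\phi(y-t)G(dt)/f_G(y)$ are $m_G(y)$ and $v_G(y)$, and $V(G)=\int v_Gf_G$.

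\section{Bayesian clustering via $t$-fusion}\label{secclus}
\subsection{Bayesian modeling}
The $t$-fusion clustering prior of \cite{SC} is
\begin{equation}\label{tprior}
\begin{split}
&r\sim\mbox{uniform over permutations},\qquad \sigma^2\sim\mbox{Inverse-Gamma}(a_\sigma,b_\sigma),\\
&\theta_{r(1)}\sim N(0,\lambda_1\sigma^2),\qquad \theta_{r(i)}-\theta_{r(i-1)}=\sigma s\,\xi_i,\quad i=2,\dots,n,
\end{split}
\end{equation}
where the $\xi_i$ are iid $t$ variables with $\nu$ degrees of freedom. Only the scale $s$ depends on $n$. Until Section \ref{secsep} the variance is known, and $\sigma=\sigma^*=1$.

Let $G^*$ be the empirical distribution of $\theta^*$, and put $f^*=f_{G^*}$ and $m^*=m_{G^*}$. The oracle estimator is $m^*(y)=(m^*(y_i))_{i\le n}$, and its risk is
\[
R=R(\theta^*)=nV(G^*).
\]
For example, $R=0$ for one cluster, and $R=n\exp\{-(1+o(1))\Delta^2/8\}$ for two equal clusters at distance $\Delta\to\infty$.

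We assume $\|\theta^*\|_\infty\le B$, where $B$ may grow with $n$, and put
\[
\ell=B+\log n,\qquad J=[-10\ell,10\ell],\qquad \delta=n^{-3}.
\]
Let $k_\delta(\theta)$ be the least number of distinct values of a vector within supremum distance $\delta$ of $\theta$. Given a constant $\beta$, we say that an exchangeable prior has \emph{cluster price} $L$ if, for all $k\ge1$ and all $\vartheta\in J^n$ with $k$ distinct values,
\begin{equation}\label{price}
\begin{split}
&\pi(k_\delta(\theta)>k)\le\exp\{-Lk+\ell^\beta k\},\\
&\pi(\|\theta-\vartheta'\|_\infty\le\delta\mbox{ for some permutation }\vartheta'\mbox{ of }\vartheta)\ge\exp\{-L(k-1)-\ell^\beta k\}.
\end{split}
\end{equation}

\subsection{Posterior contraction at every mean vector}\label{secmain}
\begin{theorem}[Oracle inequality for the posterior]\label{thm1}
There is a constant $C=C(\beta)$ with the following property. Let $n\ge C$, and let $\pi$ be an exchangeable prior with cluster price $L$, where $\ell^C\le L\le\sqrt n$. Then, for every $\theta^*\in[-B,B]^n$,
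\[
\mR_\pi(\theta^*)\le(2+1/\ell)R(\theta^*)+\ell^CL,
\]
and the posterior mean $\widehat\theta$ satisfies $E_{\theta^*}\|\widehat\theta-m^*(y)\|^2\le\ell^CL$.
\end{theorem}

With $L=\ell^C$, the remainder is polylogarithmic if $B$ is, and it is $n^{o(1)}$ if $B=n^{o(1)}$.

\begin{corollary}\label{cort}
For large $n$, Theorem \ref{thm1} applies with $\beta=3$ to the prior (\ref{tprior}) with $\sigma=1$ and $s=e^{-L/\nu}$. It also applies to the Dirichlet process prior with base measure $N(0,\lambda_1)$ and concentration $e^{-L}$.
\end{corollary}

The factor 2 is the cost of drawing from a posterior. For any prior with finite risk, Stein's identity gives $\mR_\pi=E\|\widehat\theta-\theta^*\|^2+E\langle\varepsilon,\widehat\theta\rangle$. For the oracle prior $(G^*)^{\otimes n}$, both terms equal $R\le n$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{stein}
|\mR_\pi(\theta^*)-2R|\le3\sqrt{n\rho}+\rho,\qquad\rho=E\|\widehat\theta-m^*(y)\|^2 .
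\end{equation}
So the factor 2 is attained whenever $R/\sqrt{n\ell^CL}\to\infty$. Inequality (\ref{stein}) also shows what accuracy of the posterior mean implies by itself: a remainder of order $\sqrt n$, even if $\rho$ is bounded. The content of Theorem \ref{thm1} is that this remainder can be removed.

Liang and Han \cite[Theorem 1.9]{LH} show that, on $[-B,B]^n$, the smallest risk of a permutation equivariant estimator is at least $R(\theta^*)-O(B\log^{3/2}n)$. This gives the following consequence.

\begin{corollary}[Instance optimality]\label{coropt}
In the setting of Theorem \ref{thm1}, after enlarging $C$,
\[
\mR_\pi(\theta^*)\le(2+1/\ell)\,\mR_{\pi'}(\theta^*)+\ell^CL
\]
for every exchangeable prior $\pi'$, even one chosen with knowledge of $\theta^*$. For every permutation invariant set $\Theta\subset[-B,B]^n$ with minimax risk $R_\Theta$,
\[
\sup_{\theta^*\in\Theta}\mR_\pi(\theta^*)\le(2+1/\ell)R_\Theta+\ell^CL .
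\]
\end{corollary}

Thus one posterior adapts to clustered vectors, sparse vectors, $L_p$ balls and all other symmetric classes in this range.

\subsection{Parsimony and posterior spread}
Given a mixing distribution $G$, the posterior variance of $\theta$ is about $nV(G)$. The likelihood determines $V(G)$ only to within $n^{-1/2}$, because a component of weight $n^{-1/2}$ can be added without being detected. We must show that the price $L$ rules out such hidden spread, although $G^*$ is arbitrary and the posterior usually underfits it. Define
\[
I(G)=\int\Big(f^*\log\frac{f^*}{f_G}-f^*+f_G\Big),\qquad\Phi(G)=nI(G)+Lk(G),
\]
and let $\Phi_{\min}$ be the minimum of $\Phi$ over probability measures on $J$ with finite support.

\begin{theorem}[Parsimonious fits do not overstate the spread]\label{thm2}
There is an absolute constant $C$ such that, if $n\ge C$ and $\ell^C\le L\le\sqrt n$, every finitely supported probability measure $G$ on $J$ with $\Phi(G)\le\Phi_{\min}+L^{5/8}$ satisfies
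\[
nV(G)\le(1+\ell^{-2})R(\theta^*)+\ell^CL .
\]
\end{theorem}

The proof has two ingredients. The first is a zero-counting argument: at a stationary point of $I$, splitting any atom improves the fit. For exact stationary points this appears in \cite[Proposition 3.1]{EM}, in a study of the EM algorithm. We prove a version for approximate stationary points and convert it into an upper bound on $V$. The second ingredient, which is the main new tool, is a condition number bound. The gradient of $\log V$ at a $k$-atom mixture is at most a power of $\ell$ divided by the distance to the mixtures with fewer atoms. This requires no lower bound on the weights or gaps, and loses no factor exponential in $k$.

\section{Dirichlet process modeling and separated clusters}\label{seccomp}
\subsection{The Dirichlet process with fixed concentration}
\begin{theorem}\label{thm3}
Let the $\theta_i$ be iid from $G$, where $G$ follows a Dirichlet process with base measure $N(0,\lambda_1)$ and fixed concentration $\alpha>0$. Then there is $c>0$ such that $\mR_\pi(0)\ge c\sqrt{n/\log n}$ for large $n$.
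\end{theorem}

At $\theta^*=0$ the posterior mean of this prior has polylogarithmic risk \cite{IK}, and so does a draw from the $t$-fusion posterior with $B=1$ and $L=\ell^C$. Dirichlet process draws are polynomially worse. This agrees with the finding of Ascolani \cite{Asc} that superfluous Dirichlet process components carry total weight of order about $n^{-1/2}$. Vanishing concentrations, as in Corollary \ref{cort}, were used in \cite{OL} to estimate finite mixtures.

\subsection{Separated clusters with unknown variance}\label{secsep}
We now use the full prior (\ref{tprior}), with the polynomial scale proposed in \cite{SC}.

\begin{theorem}[The conjecture of Song and Cheng]\label{thm4}
Fix $K\ge2$, $\sigma^*>0$, $\beta\ge1$ and $M>8$. Suppose that $\theta^*$ has $K$ distinct values, with minimal difference $\Delta$ and smallest cluster size $n_{\min}$, and that $\|\theta^*\|_\infty\le n^\beta$ and $\min_i\theta_i^{*2}\le\beta\log n$. Let $s=n^{-c}$, where $c$ is sufficiently large in terms of the fixed quantities. Then there is a constant $D$ such that, if
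\[
\Delta^2\ge\max\{M,\ D/n_{\min}\}\,\sigma^{*2}\log n,
\]
then $E_{\theta^*}\pi(\|\theta-\theta^*\|^2>D\sigma^{*2}\log n\,|\,y)\to0$.
\end{theorem}

Since $n_{\min}\ge1$, a sufficiently large multiple of $\sqrt{\log n}$ works for all cluster sizes, as conjectured. Once the cluster sizes exceed a constant, any $M>8$ works.

The constant 8 cannot be lowered by any method. Take $\sigma^*=1$ and $\Delta^2=M\log n$ with $0<M<8$, and draw the $\theta_i^*$ iid uniformly from $\{0,\Delta\}$. Then $n^{1-M/8-o(1)}$ observations fall within $1/\Delta$ of $\Delta/2$. Given $y$, their labels are independent with odds in $[1/e,e]$, so every procedure mislabels a fixed fraction of them.

\section{Final remarks}\label{secend}
A single continuous prior matches the posterior risk of the oracle prior, to first order and up to the stated remainder, at every mean vector in the given range. Some knowledge of the variance is necessary for this. The case $\theta^*=0$, $\sigma^{*2}=4$ cannot be distinguished from iid $N(0,3)$ means with $\sigma^{*2}=1$, and the oracle inequality cannot hold for both.

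We have not optimized the exponent $C$, and we do not know whether Theorem \ref{thm1} holds with $s=n^{-c}$. In Theorem \ref{thm4}, the required $c$ depends on an upper bound for $K$. The zero-counting arguments are specific to scalar means. Finally, all results concern the exact posterior, and not the re-ranking sampler of \cite{SC}.

\appendix
\section{Appendix}
In the lemmas and in the proofs of Theorems \ref{thm1} and \ref{thm2}, $A$ denotes a power of $\ell$ which may change from line to line. Its exponent depends at most on $\beta$, and never on $L$ or $C$. Only finitely many such powers occur. Taking $C$ large, we may assume that each is at most $L^{1/100}$, and that $n$ is large.

If $G$ is a measure on $J$ with total mass in $[1/4,5]$, then
\begin{equation}\label{basic}
\begin{split}
&|\log(f_G/\phi)|\le A(1+|y|),\qquad(\log f_G)'=m_G-y,\qquad m_G'=v_G,\\
&|m_G|\le10\ell,\qquad v_G\le100\ell^2,\qquad\int_{|y|>11\ell}(1+|y|)^4f_G\le n^{-20}.
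\end{split}
\end{equation}
We use the last bound to discard the region $|y|>11\ell$ from integrals. We also use
\begin{equation}\label{hel}
\frac12\int\frac{(f_G-f^*)^2}{f_G+f^*}\le\int(\sqrt{f_G}-\sqrt{f^*})^2\le I(G),\qquad
\Big|\Big(\int v_Gf^*\Big)^{1/2}-V(G)^{1/2}\Big|\le10\ell\,I(G)^{1/2}.
\end{equation}

We begin with four lemmas.

\begin{lemma}[Borwein and Erd\'elyi \cite{BE1,BE2}]\label{lbe}
If $U(y)=\sum_{j\le N}a_je^{\mu_jy}$ with real $a_j,\mu_j$, and $b>0$, then, for an absolute constant $c$,
\[
|U'(y)|\le\frac{2N}{b}\sup_{[y-b,y+b]}|U|,\qquad|U(y)|\le\frac{cN}{b}\int_{y-b}^{y+b}|U| .
\]
\end{lemma}
By taking limits, terms $ye^{\mu_jy}$ are allowed, each counting twice. Suppose that $N\le A$, and that $w>0$ satisfies $|(\log w)'|\le A$ on $[-13\ell,13\ell]$. Taking $b=1/A$ gives
\begin{equation}\label{be}
w(y)\{|U(y)|+|U'(y)|\}\le A\int_{y-1}^{y+1}w|U|,\qquad|y|\le12\ell .
\end{equation}

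\begin{lemma}\label{lcl}
(a) (Hobby and Rice \cite{HR}.) Given $N$ integrable functions on an interval, some function with values $\pm1$ and at most $N$ sign changes is orthogonal to all of them.

(b) (Lower principal representation \cite[Chapter II]{KS}.) Let $G$ be a positive measure with $k$ atoms, all in the interior of $J$, and let $z_1<\dots<z_{2k-2}$. Then some positive measure $G'$ on $J$ with $k-1$ atoms satisfies $f_{G'}(z_i)=f_G(z_i)$ for all $i$.
\end{lemma}

The next lemma is a form of the classical variation diminishing property. Write $\mL F(t)=\int F(y)e^{ty}dy$.

\begin{lemma}\label{lrolle}
Let $F$ be piecewise continuous and not almost everywhere zero, with at most $N$ sign changes, and let $F(y)e^{ty}$ be bounded for each real $t$. Suppose that $\mL F$ is divisible by a monic polynomial $P$ of degree $N$ with real roots. Then $F$ has exactly $N$ sign changes and $\mL F=P\,\mL F_0$. Here $F_0$ is nonzero, vanishes outside the convex hull of the support of $F$, and has constant sign, equal to the rightmost sign of $F$.
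\end{lemma}
\begin{proof}
If $\mL F(x)=0$, put
\[
F_1(y)=e^{-xy}\int_y^\infty F(z)e^{xz}dz=-e^{-xy}\int_{-\infty}^yF(z)e^{xz}dz .
\]
Then $F_1$ inherits the decay, the support restriction and the rightmost sign of $F$, and $\mL F(t)=(t-x)\mL F_1(t)$. The function $e^{xy}F_1$ vanishes at $\pm\infty$ and has derivative $-e^{xy}F$. So $F_1$ has fewer sign changes than $F$. Repeat this for each root of $P$.
\end{proof}

Part (a) of the last lemma is moment matching as in \cite{GV}. Part (b) is a crude version of the regret bound of \cite{JZ}.

\begin{lemma}\label{lapp}
(a) For every probability measure $G$ on $[-\ell,\ell]$ there is a probability measure $G_0$ on $[-\ell,\ell]$, with at most $k_0\le A$ atoms, such that $|\log(f_{G_0}/f_G)|+|m_{G_0}-m_G|\le n^{-2}$ on $[-12\ell,12\ell]$.

(b) If $G$ is a measure on $J$ with at most $A$ atoms and mass in $[1/4,5]$, then
\[
\Reg(G):=\int(m_G-m^*)^2f^*\le A\{I(G)+1/n\}.
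\]
\end{lemma}
\begin{proof}
(a) By Carath\'eodory's theorem, $N+2$ atoms suffice to match $\int t^je^{-t^2/2}G(dt)$ for $0\le j\le N$. For $|ty|\le12\ell^2$, the Taylor polynomial of $e^{ty}$ of degree $N-1$ has relative error at most $e^{24\ell^2}(12\ell^2)^N/N!$. Take $N$ to be a large multiple of $\ell^2$.

(b) Let $G_0$ approximate $G^*$ as in (a), and put $f_0=f_{G_0}$. Then $I(G_0)\le1/n$. With $U=(f_G-f_0)/\phi$,
\[
f_G(m_G-m_{G_0})=\phi(U'-m_{G_0}U),\qquad f_0(m_G-m_{G_0})=\phi(U'-m_GU).
\]
Add these, and apply (\ref{be}) with $w=\phi/\sqrt{f_G+f_0}$. For $|y|\le12\ell$ we get
\[
(f_G+f_0)(m_G-m_{G_0})^2\le A\int(\sqrt{f_G}-\sqrt{f_0})^2\le A\{I(G)+1/n\}.
\]
Integrate over $|y|\le11\ell$, and use (a) and (\ref{basic}).
\end{proof}

\vskip 0.1in
{\noindent\bf Proof of Theorem \ref{thm2}}

\emph{Step 1: a tilted minimizer.} Put $\tau=L^{3/4}$. We minimize
\[
\Psi(G)=\Phi(G)-\tau\log\{V(G)+1/n\}
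\]
over nonzero positive measures on $J$ with finite support and arbitrary mass. Lemma \ref{lapp}(a) gives $\inf\Psi\le AL$. A measure of mass $x$ has $I(G)\ge x-1-\log x$ and $V(G)\le x$. So $\Psi(G)\le AL$ implies
\begin{equation}\label{size}
x\in[1/2,2],\qquad k(G)\le A,\qquad I(G)\le AL/n .
\end{equation}
By compactness and lower semicontinuity there is a minimizer $\widehat G$. Let it have atoms $\mu_1<\dots<\mu_k$ and weights $w_j>0$. Write $f,v,V,I$ for $f_{\widehat G},v_{\widehat G},V(\widehat G),I(\widehat G)$. By minimality,
\begin{equation}\label{gap}
nI(G')-nI\ge L-\tau\log(2n+1)\ge L/2\qquad\mbox{whenever }1\le k(G')<k .
\end{equation}

No atom is an endpoint of $J$. Indeed, (\ref{hel}) and (\ref{size}) give $\widehat G([-3\ell,3\ell])\ge1/2$. Deleting an atom at $\pm10\ell$ would change $\log f$ by at most $4\phi(8\ell)/\phi(5\ell)$ on $[-2\ell,2\ell]$, and by at most $A(1+|y|)$ elsewhere. It would therefore increase $I$ by at most $1/n$, contrary to (\ref{gap}).

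Put $W=\sqrt{f+f^*}/f$ and $\|g\|_{1,W}=\int_{-12\ell}^{12\ell}|g|W$. We claim that there is $d=\sqrt{L/n}/A$ such that
\begin{equation}\label{far}
\|f_{G'}-f\|_{1,W}\ge d\qquad\mbox{for all positive measures $G'$ on $J$ with }0\le k(G')<k .
\end{equation}
Suppose that $\|f_{G'}-f\|_{1,W}<d\le\sqrt{L/n}$, and let $g=f_{G'}/f$. By (\ref{be}), $|g-1|\sqrt{f+f^*}\le Ad$ on $[-11\ell,11\ell]$. In particular, the mass of $G'$ is in $[1/4,5]$. Since $g-1-\log g\le4(1+|\log g|)(g-1)^2$, the bounds (\ref{basic}), (\ref{hel}) and (\ref{size}) give
\[
I(G')-I=\int(f-f^*)(g-1)+\int f^*(g-1-\log g)\le Ad\sqrt{L/n}+1/n .
\]
This contradicts (\ref{gap}) if $d$ is $\sqrt{L/n}$ divided by a sufficiently large power of $\ell$. This proves (\ref{far}). Note that $d\ge n^{-1/2}$.

\emph{Step 2: constraints on tangent directions.} Let $b_j=w_je^{-\mu_j^2/2}$. For $a,x\in\BR^k$ and a smooth function $g$, define
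\[
H[g]=\sum_jb_jg(\mu_j),\qquad T[g]=\sum_jb_j\{a_jg(\mu_j)+x_jg'(\mu_j)\}.
\]
Both act on the variable $t$. Then $f(y)=\phi(y)H[e^{yt}]$. The function $p(y)=\phi(y)T[e^{yt}]$ is the derivative of $f$ when $(\log b_j,\mu_j)$ moves with velocity $(a_j,x_j)$. These functions $p$ form a $2k$-dimensional space $\mT$, which contains $f$. Put
\[
\|p\|_W^2=\int_\BR p^2W^2,\qquad\eta=\|p\|_W/d .
\]

We claim that, for each monic polynomial $q$ of degree $k-1$ with real roots, there is a function $Z>0$ with $|Z'/Z|\le12\ell$ such that
\begin{equation}\label{dual}
|T[q^2Z]|+|T[tq^2Z]|\le A\eta\,H[q^2Z].
\end{equation}
The construction uses sign patterns as in the theory of widths \cite{Pinkus}. By Lemma \ref{lcl}(a), there is a function $\varsigma=\pm1$ with at most $2k-2$ sign changes such that $q^2$ divides $\mL F$, where $F=\varsigma W\phi1_{[-12\ell,12\ell]}$. Take its rightmost sign to be positive. By Lemma \ref{lrolle}, $\varsigma$ changes sign at exactly $2k-2$ points $z_i$, and $\mL F=q^2Z$. Here $Z$ is the transform of a nonnegative function on $[-12\ell,12\ell]$, so $Z>0$ and $|Z'/Z|\le12\ell$.

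Take $G'$ from Lemma \ref{lcl}(b). The function $(f-f_{G'})/\phi$ is a nonzero exponential sum with at most $2k-1$ terms, at most $k-1$ of them negative, and it vanishes at all $z_i$. By Descartes' rule these zeros are simple, there are no others, and the leading coefficient is positive. Its sign is therefore $\varsigma$, and (\ref{far}) gives
\[
d\le\int_{-12\ell}^{12\ell}\varsigma W(f-f_{G'})=H[q^2Z]-\int q^2Ze^{-t^2/2}G'(dt)\le H[q^2Z].
\]
On the other hand, $T[q^2Z]=\int F\,p/\phi$ and $T[tq^2Z]=\int F\,(p/\phi)'$. By (\ref{be}), both are at most $A\|p\|_W$ in absolute value. This proves (\ref{dual}), which is unaffected by rescaling $q$.

Now let
\[
\omega(t)=\prod_j(t-\mu_j),\quad P_j(t)=\frac{\omega(t)}{(t-\mu_j)\omega'(\mu_j)},\quad c_j=b_j\omega'(\mu_j)^2,\quad e_j=a_j+2x_jP_j'(\mu_j).
\]
For $q=P_j$ we have $T[(t-\mu_j)q^2Z]=x_jH[q^2Z]$ and $T[q^2Z]=\{e_j+x_j(Z'/Z)(\mu_j)\}H[q^2Z]$. Hence
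\begin{equation}\label{one}
|x_j|+|e_j|\le A\eta .
\end{equation}

Next suppose that $0<|\mu_j-\mu_l|\le1/\ell$. Take $q=b_j^{-1/2}P_j\pm b_l^{-1/2}P_l$, with a sign for which the degree is $k-1$. It has $k-2$ roots at the other atoms, so all its roots are real. With $Z_j=Z(\mu_j)$, we have $H[q^2Z]=Z_j+Z_l$ and
\[
T[q^2Z]=\sum_{i\in\{j,l\}}\{e_iZ_i+x_iZ'(\mu_i)\}\pm\frac{2(c_jx_jZ_j-c_lx_lZ_l)}{\sqrt{c_jc_l}\,(\mu_j-\mu_l)} .
\]
By (\ref{dual}) and (\ref{one}), the last term is at most $A\eta(Z_j+Z_l)$ in absolute value. Assume $c_l\le c_j$ and divide by $Z_j$. Since $|Z_l/Z_j-1|\le A|\mu_j-\mu_l|$ and $c_l|x_l|\le A\eta\sqrt{c_jc_l}$, we obtain
\begin{equation}\label{two}
|c_jx_j-c_lx_l|\le A\eta\,|\mu_j-\mu_l|\sqrt{c_jc_l}.
\end{equation}

\emph{Step 3: the condition number bound.} Fix $y\in\BR$, and let $g(t)$ be either $e^{yt}$ or $(t-\mu_l)^2e^{yt}$. We show that
\begin{equation}\label{point}
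|T[g]|\le A\eta(1+|y|)H[g].
\end{equation}
The $a_j$ can be very large when atoms are close, so the proof must use cancellation. Computing residues at the double poles gives
\[
T[g]=\sum_jb_je_jg(\mu_j)+\sum_jc_jx_j\,\mathrm{Res}_{\mu_j}(g/\omega^2).
\]
The first sum is at most $A\eta H[g]$ in absolute value, by (\ref{one}). For the second, write $g/\omega^2=e^{yt}/\tilde\omega^2$, where $\tilde\omega$ is $\omega$ or $\omega/(t-\mu_l)$. Relabel the roots of $\tilde\omega$ as $\mu_1<\dots<\mu_N$. We may assume $N\ge1$. Then
\[
H[g]=\sum_{j\le N}\gamma_j,\qquad\gamma_j=c_je^{y\mu_j}/\tilde\omega'(\mu_j)^2 .
\]
Put $\mu_0=-\infty$ and $\mu_{N+1}=\infty$. For $0\le j\le N$, the integral
\[
S_j=\frac1{2\pi}\int_\BR\frac{e^{y(t+\mathrm i\zeta)}}{\tilde\omega(t+\mathrm i\zeta)^2}\,d\zeta
\]
does not depend on $t\in(\mu_j,\mu_{j+1})$, and the residue at $\mu_j$ is $S_j-S_{j-1}$. With $c_0x_0=c_{N+1}x_{N+1}=0$, the second sum equals
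\[
\sum_{j=0}^N(c_jx_j-c_{j+1}x_{j+1})S_j .
\]
If $\varrho$ is the distance from $t$ to any one root, then $|\tilde\omega(t+\mathrm i\zeta)|^2\ge\tilde\omega(t)^2(1+\zeta^2/\varrho^2)$. Hence $|S_j|\le\varrho e^{yt}/\{2\tilde\omega(t)^2\}$. There are two cases.

If $\mu_{j+1}-\mu_j\le1/\ell$, let $t$ be the midpoint. The inequality of arithmetic and geometric means gives
\[
\tilde\omega(t)^2\ge(\mu_{j+1}-\mu_j)^2|\tilde\omega'(\mu_j)\tilde\omega'(\mu_{j+1})|/16 .
\]
By (\ref{two}), the $j$th term is at most $A\eta\sqrt{\gamma_j\gamma_{j+1}}$ in absolute value.

If $\mu_{j+1}-\mu_j>1/\ell$, let $\varrho=1/\{2k\ell(1+|y|)\}$. For $j\ge1$, take $t=\mu_j+\varrho$. Then $\tilde\omega(t)^2\ge\varrho^2\tilde\omega'(\mu_j)^2/4$, and (\ref{one}) gives $|c_jx_jS_j|\le A\eta\gamma_j/\varrho$. For $j<N$, taking $t=\mu_{j+1}-\varrho$ gives $|c_{j+1}x_{j+1}S_j|\le A\eta\gamma_{j+1}/\varrho$ in the same way. Summing over $j$ proves (\ref{point}).

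Return to the original labels. We have $vf=\phi Y/H[e^{yt}]$, where
\[
Y=\frac12\sum_{j,l}b_jb_l(\mu_j-\mu_l)^2e^{y(\mu_j+\mu_l)} .
\]
The derivative of $Y$ in the direction $p$ is $\sum_lb_le^{y\mu_l}T[(t-\mu_l)^2e^{yt}]$. By (\ref{point}), the derivative $\dot V$ of $V$ therefore satisfies
\begin{equation}\label{cond}
|\dot V|\le A\eta\int(1+|y|)vf\le A\eta(V+1/n).
\end{equation}
Put $\psi=f''/f$. Differentiating $V=\int(f-f'^2/f)$ and integrating by parts gives $\dot V=\int p(\psi+v)$. By (\ref{point}), $\int|p|v$ also satisfies the bound in (\ref{cond}). Consequently
\begin{equation}\label{ppsi}
\Big|\int p\psi\Big|\le A\eta(V+1/n).
\end{equation}

\emph{Step 4: correction to exact stationarity.} Let $z=f^*/f$. Since the atoms are interior, the derivative of $\Psi$ vanishes in every direction $p\in\mT$. With (\ref{cond}), this gives
\[
\Big|\int(z-1)p\Big|\le\epsilon\|p\|_W,\qquad\epsilon=\frac{A\tau}{nd}.
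\]
Note that $\epsilon/d\le AL^{-1/4}$ and $\epsilon\le\sqrt{L/n}$. For $p\in\mT$ put
\[
h=p/f,\qquad\chi=\max\{-1/2,\min(h/2,1/2)\},\qquad u_p=\frac{z-1-h}{1+\chi}.
\]
Then $h(z-1-u_p)=h(h-\chi+z\chi)/(1+\chi)$. This is always nonnegative, and is at least $h^2(1+z)/3$ when $|h|\le1$.

If $\|p\|_W\le7\epsilon$, then (\ref{point}) gives $|h|\le1$ on $[-11\ell,11\ell]$. By (\ref{point}) and (\ref{basic}), this interval carries at least half of $\|p\|_W^2=\int h^2(f+f^*)$. So, on the sphere $\|p\|_W=7\epsilon$,
\[
\int u_p\,p\le\epsilon\|p\|_W-\|p\|_W^2/6<0 .
\]
By Brouwer's theorem, there is $p$ with $\|p\|_W\le7\epsilon$ such that $u=u_p$ satisfies $\int u\tilde p=0$ for all $\tilde p\in\mT$.

We claim that $\int uf''\ge0$. We may assume that $u$ is not identically zero. Since $u$ has the sign of $f^*-f-p$, and $f+p\in\mT$,
\[
\int uf^*=\int u(f^*-f-p)>0 .
\]
Thus $f^*\notin\mT$, and $G^*$ is not supported on the roots of $\omega$. It follows that
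\[
\omega(d/dy)^2\,\frac{f^*-f-p}{\phi}=\int\omega(t)^2e^{ty-t^2/2}G^*(dt)>0 .
\]
By Rolle's theorem, $u$ has at most $2k$ zeros. Orthogonality to $\mT$ means that $\omega^2$ divides $\mL(u\phi)$. By Lemma \ref{lrolle}, the function $\tilde u(t)=\int u(y)\phi(y-t)dy$ has constant sign. This sign is positive, because $\int\tilde u\,dG^*=\int uf^*>0$. So each $\mu_j$ is a minimum of $\tilde u$, and $\int uf''=\sum_jw_j\tilde u''(\mu_j)\ge0$.

\emph{Step 5: conclusion.} We have $|fu-(f^*-f-p)|\le|h||f^*-f|+h^2f$ and $|\psi|\le A(1+y^2)$. Also $\int f\psi=0$. Using (\ref{basic}), (\ref{hel}), (\ref{size}) and (\ref{ppsi}), we get
\[
0\le\int fu\psi\le\int f^*\psi+AL^{-1/4}V+AL/n .
\]
Stein's risk formula for the rule $m_{\widehat G}$ reads $\int f^*(\psi+v)=V(G^*)+\Reg(\widehat G)$. With Lemma \ref{lapp}(b), we obtain
\[
\int f^*v\le V(G^*)+AL^{-1/4}V+AL/n .
\]
Take square roots, apply (\ref{hel}) and rearrange. This gives
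\[
\sqrt{nV}\le(1+AL^{-1/8})\sqrt R+A\sqrt L .
\]
Normalizing $\widehat G$ to mass one does not increase $I$, so $\Phi_{\min}\le\Phi(\widehat G)$. For $G$ as in the theorem, $\Psi(G)\ge\Psi(\widehat G)$ then gives
\[
\log\frac{V(G)+1/n}{V+1/n}\le\frac{\Phi(G)-\Phi(\widehat G)}{\tau}\le L^{-1/8}.
\]
The last two displays yield $nV(G)\le(1+\ell^{-2})R+AL$.\qed

\vskip 0.1in
{\noindent\bf Proof of Theorem \ref{thm1}}

\emph{Step 1: reduction to mixtures.} Let $\bar p(y)$ be the marginal density of $y$ under the prior. In this step $y\in[-\ell,\ell]^n$.

Let $G$ be a probability measure on $J$ with at most $k$ atoms. The product $\prod_if_G(y_i)$ is the average of $\prod_i\phi(y_i-\vartheta_i)$ over $\vartheta\sim G^{\otimes n}$. So some $\vartheta$ with at most $k$ values has likelihood at least $\prod_if_G(y_i)$ on average over its permutations. Exchangeability and (\ref{price}) give
\begin{equation}\label{den}
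\bar p(y)\ge\exp\{-L(k-1)-Ak\}\prod_if_G(y_i).
\end{equation}

Given $\theta$, cover its entries greedily from the left by $k_\delta(\theta)$ intervals of length $2\delta$. Move each entry to the left end of its interval, clip it to $[-\ell,\ell]$, and round it towards zero to a multiple of $\delta$. Call the result $\bar\theta$, and let $G$ now be its empirical distribution. If $X$ is the squared distance from $\theta$ to $[-\ell,\ell]^n$, then
\[
\|\theta-\bar\theta\|\le\sqrt X+1,\qquad\prod_i\phi(y_i-\theta_i)\le e^{1-X/2}\prod_i\phi(y_i-\bar\theta_i).
\]
Under the prior, given the unordered entries of $\theta$, the vector $\bar\theta$ is uniform over the vectors with empirical distribution $G$. By the method of types \cite[Chapter 11]{CT}, this uniform law is at most $(n+1)^{k(G)}G^{\otimes n}$.

Combine these facts with (\ref{price}), and apply (\ref{den}) either to $G$ or to its approximation from Lemma \ref{lapp}(a). We obtain
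\[
\int_{k_\delta(\theta)=k}e^{X/2}\pi(d\theta|y)\le\exp\{Ak-L(k-k_0)_+\}.
\]
Summing over $k$ and using Jensen's inequality,
\begin{equation}\label{xk}
\int X\,\pi(d\theta|y)\le A,\qquad\pi(k_\delta(\theta)>2k_0|y)\le n^{-10}.
\end{equation}
Let $\mG$ be the set of possible $G$ with at most $2k_0$ atoms. It has at most $e^A$ elements. Define
\[
\Phi_n(G)=\sum_i\log\frac{f^*}{f_G}(y_i)+Lk(G),\qquad Q_G(d\vartheta|y)=\prod_i\frac{\phi(y_i-\vartheta_i)G(d\vartheta_i)}{f_G(y_i)} .
\]
Let $G^\circ$ attain $\Phi_{\min}$. By Lemma \ref{lapp}(a), $k(G^\circ)\le A$ and $\Phi_{\min}\le AL$. Repeat the preceding argument, applying (\ref{den}) to $G$ or to $G^\circ$. For each $\vartheta$ with empirical distribution $G\in\mG$, this gives
\begin{equation}\label{dom}
\pi(\bar\theta=\vartheta|y)\le\exp\{A-(\Phi_n(G)-\Phi_n(G^\circ))_+\}\,Q_G(\{\vartheta\}|y).
\end{equation}

\emph{Step 2: the posterior selects near-minimizers of $\Phi$.} For $G\in\mG\cup\{G^\circ\}$, put $g=\log(f^*/f_G)$. On $[-\ell,\ell]$ we have $|g|\le A$, and hence $g^2\le A(g-1+e^{-g})$. So the variables $g(y_i)1\{|y_i|\le\ell\}$ have total variance at most $AnI(G)$. Their total mean is within 1 of $nI(G)$, because $\ell-B=\log n$.

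By Bernstein's inequality and a union bound, there is an event $\Omega$ of probability at least $1-n^{-10}$ on which $y\in[-\ell,\ell]^n$ and, for all these $G$,
\[
|\Phi_n(G)-\Phi(G)|\le A\sqrt{nI(G)+1},\qquad\|m_G(y)-m^*(y)\|^2\le2n\Reg(G)+A .
\]
On $\Omega$, (\ref{xk}) and (\ref{dom}) show that $G\in\mG$ and $\Phi_n(G)\le\Phi_n(G^\circ)+A$ with posterior probability at least $1-2n^{-10}$. Call such a $G$ good. A good $G$ satisfies $nI(G)\le AL$, and then $\Phi(G)\le\Phi_{\min}+A\sqrt L\le\Phi_{\min}+L^{5/8}$. By Theorem \ref{thm2}, Lemma \ref{lapp}(b) and (\ref{hel}),
\begin{equation}\label{good}
R_G:=R+n\Reg(G)+n\int v_Gf^*\le(2+3\ell^{-2})R+AL,\qquad\|m_G(y)-m^*(y)\|^2\le AL .
\end{equation}

\emph{Step 3: the risk bounds.} Fix $G\in\mG$. Draw $y$ from the true model and $\vartheta$ from $Q_G(\cdot|y)$. The variables $(\vartheta_i-\theta_i^*)^2$ are independent, lie in $[0,4\ell^2]$, and have total mean $R_G$. By Bernstein's inequality, $\|\vartheta-\theta^*\|>\sqrt{R_G}+2\ell\sqrt x$ has probability at most $e^{-x}$. By (\ref{dom}) and a union bound,
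\[
E\big[1_\Omega\,\pi(G\in\mG,\ \|\bar\theta-\theta^*\|>\sqrt{R_G}+A\,|\,y)\big]\le n^{-10}.
\]
Always $\|\bar\theta-\theta^*\|^2\le4n\ell^2$. By (\ref{xk}) and (\ref{good}), the contribution of $\Omega$ to $\mR_\pi(\theta^*)$ is therefore at most $(2+1/\ell)R+AL$.

For the mean, fix $y\in\Omega$ and a unit vector $e$. Hoeffding's inequality under $Q_G$ and (\ref{dom}) show that the event $\{G\in\mG,\ \langle e,\bar\theta-m_G(y)\rangle>A\}$ has posterior probability at most $n^{-10}$. With (\ref{xk}) and (\ref{good}), this gives $\langle e,\widehat\theta-m^*(y)\rangle\le A\sqrt L$. As $e$ is arbitrary, $\|\widehat\theta-m^*(y)\|^2\le AL$ on $\Omega$.

Finally, for every $y$, the relative entropy of the posterior with respect to the prior is nonnegative. With (\ref{price}) at $\vartheta=0$, this gives
\[
\frac12\int\|y-\theta\|^2\pi(d\theta|y)\le-\log\int e^{-\|y-\theta\|^2/2}\pi(d\theta)\le\|y\|^2+A .
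\]
By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most 1 to either risk.\qed

\vskip 0.1in
{\noindent\bf Proof of Corollaries \ref{cort} and \ref{coropt}}

Under (\ref{tprior}), a step exceeds $\delta/n$ in absolute value with probability $p_0=O(n^{4\nu}e^{-L})$. The event $k_\delta(\theta)>k$ requires $k$ such steps, so it has probability at most $(np_0)^k$. For the lower bound, sort $\vartheta$, and require the starting point and each step of the walk to be within $\delta/n$ of those of $\vartheta$. The zero steps contribute a factor of at least $(1-p_0)^n\ge1/2$. Each of the other $k-1$ steps contributes at least a constant times $(\delta/n)e^{-L}\ell^{-\nu-1}$, and the starting point contributes $e^{-O(\ell^2)}$. This gives (\ref{price}) with $\beta=3$.

For the Dirichlet process with concentration $\alpha=e^{-L}$, the P\'olya urn produces more than $k$ values with probability at most $(n\alpha)^k$. By the Ewens formula, any given list of $k$ block sizes has probability at least $\alpha^{k-1}n^{-2k}/2$. Each block falls within $\delta$ of its prescribed value with probability $e^{-O(\ell^2)}$. Again (\ref{price}) follows.

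For Corollary \ref{coropt}, the posterior mean under $\pi'$ is equivariant and has risk at most $\mR_{\pi'}(\theta^*)$. Also, averaging an estimator over permutations makes it equivariant without increasing its maximal risk over $\Theta$. Now apply Theorem \ref{thm1} and the bound of \cite{LH}.\qed

\vskip 0.1in
The remaining proofs use a standard change of measure; see \cite{Barron}. An event which is very unlikely under the joint Bayesian law of parameter and data is also unlikely under the posterior, provided that $\bar p(y)$ is not too small. From now on, $C$ denotes a constant which may change from line to line.

\vskip 0.1in
{\noindent\bf Proof of Theorem \ref{thm3}}

Let $P$ be the law of $(y,G)$ when $y\sim N(0,I_n)$ and $G$ is drawn from the posterior. We may assume $\mR_\pi(0)\le n/10$. Given $\theta$, the mean of $G([-1,1]^c)$ is at most $(\alpha+\|\theta\|^2)/(\alpha+n)$. So $P\{G([-1,1])\ge1/2\}\ge3/4$ for large $n$.

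Let $\Omega$ be the event that $\|y\|_\infty\le\log n$ and at least half of the $y_i$ lie in $[-1,1]$. Then $P(\Omega)\to1$. With prior probability of order $n^{-\alpha-2}$, the first stick-breaking atom has weight at least $1-1/n$ and lies in $[-n^{-2},n^{-2}]$. Hence $\bar p(y)\ge n^{-\alpha-3}\prod_i\phi(y_i)$ on $\Omega$. On this event, $P$ is thus at most $n^{\alpha+3}$ times the Bayesian law, under which the $y_i$ are iid from $f_G$.

Put
\[
U_i=\frac{\phi(y_i-\mu)}{f_G(y_i)}-1,\qquad\Lambda_{t,\mu}=\prod_i(1+tU_i).
\]
Suppose that $\mu\in[1,2]$ and $G([-1,1])\ge1/2$. Under $f_G$, the variable $U_i\ge-1$ has mean zero and variance at most $C$. Let $\kappa=2(\alpha+4)\log n$ and $t\le t_0=c_1/\sqrt{n\log n}$, with $c_1$ small. Taylor's formula gives $E(1+tU_i)^{-\kappa}\le1+C\kappa^2t^2$. So $\Lambda_{t,\mu}<1/e$ has probability at most $\exp(-\kappa+Cn\kappa^2t^2)\le n^{-\alpha-4}$ under $f_G$. It follows that $P(\Omega,\ \Lambda_{t,\mu}\ge1/e)\ge1/2$, uniformly in such $t$ and $\mu$.

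If $G$ is drawn from the prior and $\mu$ from $G$, then $(\mu,G)$ has the law of $(\mu,(1-t)G'+t\delta_\mu)$. Here $\delta_\mu$ is the unit mass at $\mu$, and $\mu\sim N(0,\lambda_1)$, $t\sim\mbox{Beta}(1,\alpha)$ and the prior draw $G'$ are independent. Using also $f_G\le\phi(0)$, we obtain
\[
\begin{split}
\int\|\theta\|^2\pi(d\theta|y)&\ge\iint\mu^2\sum_ie^{-(y_i-\mu)^2/2}\,G(d\mu)\,\pi(dG|y)\\
&=E_{t,\mu}\Big[\mu^2\sum_ie^{-(y_i-\mu)^2/2}\int\Lambda_{t,\mu}\,\pi(dG|y)\Big].
\end{split}
\]
Restrict to $\Omega$, $\mu\in[1,2]$ and $t\le t_0$, and take the expectation over $y$. The result is at least a positive constant times $nt_0$.\qed

\vskip 0.1in
{\noindent\bf Proof of Theorem \ref{thm4}}

By rescaling, which changes only $b_\sigma$ and $\beta$, we may take $\sigma^*=1$. The constants $C$ below do not depend on $D$.

\emph{Step 1: change of measure.} Let $p^*(y)$ be the average of the $N(\vartheta,I_n)$ densities over the permutations $\vartheta$ of $\theta^*$. Consider the prior event that $\sigma^2\in[1,1+1/n]$ and that the walk follows the clusters in turn, beginning with the one nearest to zero, with its starting point and each step correct to within $n^{-\beta-4}$. For large $c$, it has probability at least $n^{-C_1}s^{\nu(K-1)}$, where $C_1$ does not depend on $c$. After enlarging $C_1$, we get $\bar p(y)\ge n^{-C_1}s^{\nu(K-1)}p^*(y)$ whenever $\|y\|_\infty\le2n^\beta$.

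Let $\cal E$ be an event in the parameters and the data which is invariant under relabeling of the observations. Then $\pi({\cal E}|y)$ is symmetric in $y$, and so
\begin{equation}\label{com}
E_{\theta^*}\pi({\cal E}|y)=\int p^*(y)\pi({\cal E}|y)dy\le o(1)+n^{C_1}s^{-\nu(K-1)}P_{\rm Bayes}({\cal E}).
\end{equation}
The Bayesian probability that at least $K$ steps exceed $\sigma n^{-2}$ in absolute value is at most $(Cn^{1+2\nu}s^\nu)^K$. By (\ref{com}), this event is negligible for large $c$. Outside it, setting the small steps to zero gives a vector $\bar\theta$ with at most $K$ values and $\|\theta-\bar\theta\|_\infty\le\sigma/n$.

Under the Bayesian law, $(y-\theta)/\sigma$ is standard normal and independent of the parameters. Put $e=y-\bar\theta$. Gaussian concentration, a union bound over subsets, and the Dvoretzky--Kiefer--Wolfowitz inequality give the following three properties. They fail with Bayesian probability at most any prescribed power of $1/n$, if $C$ is large.
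\begin{enumerate}
\item[(i)] For every index set $S$, $\|e_S\|/\sigma\le(1+\sqrt{2\log n})\sqrt{|S|}+C\sqrt{\log n}$.
\item[(ii)] For each cluster $\mB$ of $\bar\theta$, $\|e_\mB\|/\sigma\le\sqrt{|\mB|}+C\sqrt{\log n}$ and $|\sum_{i\in\mB}e_i|/\sigma\le C\sqrt{|\mB|\log n}$.
\item[(iii)] On each such $\mB$, the empirical distribution of $e_i/\sigma$ is within Kolmogorov distance $C\sqrt{\log n/|\mB|}$ of $N(0,1)$.
\end{enumerate}
By (\ref{com}), they hold with posterior probability tending to one. With probability tending to one, they also hold for $\varepsilon$ and the true clusters $\mC_1,\dots,\mC_K$, with $\sigma$ replaced by 1. The rest of the argument is deterministic.

\emph{Step 2: the variance.} By (iii), the empirical distribution of $y$ is within $o(1)$ of two normal mixtures with at most $K$ components, one with variance 1 and one with variance $\sigma^2$. Center both at the largest true cluster, and pass to a subsequence on which all parameters converge in the extended real line. The common vague limit is a nonzero finite normal mixture with variance 1. This excludes $\sigma\to0$ and $\sigma\to\infty$, and a comparison of tails shows that the limit of $\sigma$ is 1. Hence $\sigma=1+o(1)$. Since $M>8$, there is a constant $\kappa<1/2$ such that, for all $S$,
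\begin{equation}\label{sub}
\max\{\|e_S\|,\|\varepsilon_S\|\}\le\kappa\Delta\sqrt{|S|}+C\sqrt{\log n}.
\end{equation}

\emph{Step 3: the means.} Let $x=\bar\theta-\theta^*=\varepsilon-e$ and $S=\{i:|x_i|\ge\Delta/2\}$. Let $\mB$ be a cluster of $\bar\theta$ or of $\theta^*$. Apply (ii) to the residual vector belonging to that clustering, and (\ref{sub}) to the other. This gives
\[
(1/2-\kappa)\Delta\sqrt{|S\cap\mB|}\le C(\sqrt{|\mB|}+\sqrt{\log n}).
\]
For large $D$ and $n$, it follows that $|S\cap\mB|\le(|\mB|+n_{\min})/8$.

In particular, each true center $\mu_j^*$ is at distance less than $\Delta/2$ from a value $\mu_j$ of $\bar\theta$. These $K$ values are distinct, so they are all the values of $\bar\theta$. Let $\mB_j$ be the corresponding clusters, and put $n_j=|\mC_j|$. Then $S$ is the complement of $\bigcup_j(\mB_j\cap\mC_j)$, and
\[
|\mB_j\cap\mC_j|\ge3n_j/4,\qquad|\mB_j|\le2n_j .
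\]
Property (ii) now gives $|\mu_j-\mu_j^*|\le C(1+\sqrt{\log n/n_j})\le(1/2-\kappa)\Delta$ for large $D$ and $n$. So $|x_i|\ge(1/2+\kappa)\Delta$ on $S$, and (\ref{sub}) yields
\[
\|x_S\|\le\frac{2\kappa}{1/2+\kappa}\|x_S\|+C\sqrt{\log n}.
\]
The coefficient is less than one. Therefore $\|x_S\|^2\le C\log n$ and $|S|\le C$. Finally, by (i) and (ii),
\[
|\mB_j\cap\mC_j|\,|\mu_j-\mu_j^*|\le\Big|\sum_{\mC_j}\varepsilon_i\Big|+\Big|\sum_{\mB_j}e_i\Big|+\sqrt{|S|}\,(\|\varepsilon_S\|+\|e_S\|)\le C\sqrt{n_j\log n}.
\]
Thus $\|x\|^2\le C\log n$, and the same bound holds for $\|\theta-\theta^*\|^2$.\qed

\begin{thebibliography}{99}
\bibitem{Asc} F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.
\bibitem{Barron} A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In {\em Bayesian Statistics 6}, 27--52, 1998.
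\bibitem{BE1} P. Borwein and T. Erd\'elyi. A sharp Bernstein-type inequality for exponential sums. {\em J. Reine Angew. Math.}, 476:127--141, 1996.
\bibitem{BE2} P. Borwein and T. Erd\'elyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. {\em Math. Ann.}, 316:39--60, 2000.
\bibitem{BG} L. D. Brown and E. Greenshtein. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. {\em Ann. Statist.}, 37:1685--1704, 2009.
\bibitem{CV} I. Castillo and A. van der Vaart. Needles and straw in a haystack: posterior concentration for possibly sparse sequences. {\em Ann. Statist.}, 40:2069--2101, 2012.
\bibitem{CT} T. M. Cover and J. A. Thomas. {\em Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{Datta} S. Datta. Asymptotic optimality of Bayes compound estimators in compact exponential families. {\em Ann. Statist.}, 19:354--365, 1991.
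\bibitem{GV} S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\em Ann. Statist.}, 29:1233--1263, 2001.
\bibitem{EM} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
\bibitem{HR} C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. {\em Proc. Amer. Math. Soc.}, 16:665--670, 1965.
\bibitem{IK} N. Ignatiadis and S. Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115, 2026.
\bibitem{JZ} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. {\em Ann. Statist.}, 37:1647--1684, 2009.
\bibitem{KS} S. Karlin and W. J. Studden. {\em Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{LH} Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, version of September 2026.
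\bibitem{OL} I. Ohn and L. Lin. Optimal Bayesian estimation of Gaussian mixtures with growing number of components. arXiv:2007.09284, 2020.
\bibitem{Pinkus} A. Pinkus. {\em $n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{Robbins} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In {\em Proc. Second Berkeley Symposium}, 1951.
\bibitem{RM} J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. {\em J. R. Stat. Soc. B}, 73:689--710, 2011.
\bibitem{Song} Q. Song. Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307, 2020.
\bibitem{SC} Q. Song and G. Cheng. Bayesian fusion estimation via $t$-shrinkage. arXiv:1812.10594, 2018.
\end{thebibliography}
\end{document}
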